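\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\mi}{\mathrm{i}}
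\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\HR}{\mathrm{HRPCFD}}
\newcommand{\EW}{\xrightarrow{EW}}

\title{High Rank Path Development of Fixed Degree:\\ metrising extended weak convergence without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended weak convergence compares stochastic processes together with the information they generate. Tao, Ni and Liu showed that, for processes supported in a common compact set, it is metrised by an infinite series of High Rank Path Characteristic Function Distances (HRPCFD), whose terms run through all pairs $(n,m)$ of matrix sizes. We prove that one term is enough, and that no support, moment or tightness assumption is needed. For naturally filtered processes with $T\ge2$ steps, in any dimension, one may take $m=2$ and any $n$ with $n^2-n+1\ge T$. The value $m=2$ is optimal, and the value of $n$ is within one of the best that works in all dimensions. If the coordinates are interpolated one at a time, against a clock with rationally independent steps, then $(n,m)=(2,2)$ works for every horizon and every dimension. For arbitrary filtrations the full series still metrises extended weak convergence without compactness, but no finite part of it does.
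\end{abstract}

\section{Introduction}

Two processes can have nearly the same law and yet disclose their outcomes at different times. The value of an optimal stopping problem is sensitive to this difference, and so it is not continuous under weak convergence. Aldous \cite{Aldous} proposed to compare instead the laws of the \emph{prediction processes}, which record the conditional law of the whole path at each time. For naturally filtered processes in discrete time, the resulting \emph{extended weak topology} agrees with the topologies defined by optimal stopping and by the adapted Wasserstein distance for a bounded metric \cite{BBBE,Pammer}.

Tao, Ni and Liu \cite{TNL} constructed a characteristic function suited to this topology. The path is developed into the unitary group $U(n)$, conditional expectations turn the result into a matrix-valued martingale, and this martingale is developed into $U(m)$. We call $n$ the \emph{inner} and $m$ the \emph{outer degree}. The $L^2$ distance between two such characteristic functions is the HRPCFD. The main result of that paper, \cite[Theorem 3.5]{TNL}, states that a weighted sum of HRPCFDs over \emph{all} $(n,m)\in\mathbb N^2$ metrises extended weak convergence of naturally filtered processes supported in a \emph{common compact set}. An implementation, however, uses a single pair of degrees, and even Gaussian models have unbounded support.

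In this paper we remove both restrictions and determine how small the degrees can be. For $T\ge2$ steps, a single HRPCFD with
\[
m=2,\qquad n^2-n+1\ge T
\]
metrises extended weak convergence on the whole space of naturally filtered processes (Theorem \ref{thm:main}). As in \cite{TNL}, the weights defining the distance need only have full support. The approximating processes may carry arbitrary filtrations. The outer degree $m=1$ never works, and the least inner degree that works in all dimensions is $\lceil\sqrt T\rceil$ or $\lceil\sqrt T\rceil+1$ (Corollary \ref{cor:sharp}). This growth comes from the way a time series is turned into a path: with a different interpolation and clock, which place no restriction on the processes, $2\times2$ matrices suffice at both levels. Finally, if the limit is allowed an arbitrary filtration, compactness can still be dropped, but unbounded inner degrees become necessary (Theorem \ref{thm:general}).

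\textbf{Related work.} The closest result is \cite{TNL}. Expected unitary developments were shown to be characteristic by Chevyrev and Lyons \cite{CL}. Lou, Li and Ni \cite{LLN} used a series over all degrees to metrise weak convergence on compact sets of paths. Li, Lyu, Ni and Tao \cite{LLNT} proved that smaller families of matrices, still of unbounded size, are characteristic, and Liu, Lyu and Ni \cite{LiuLyuNi} studied derivatives of developments in the parameter. Higher rank signatures \cite{BLO} and their kernels \cite{Salvi} also describe adapted topologies. Their normalised versions apply beyond compact state spaces (see also \cite{Pammer}), but they use infinite-dimensional features.

Several ideas below are borrowed. The passage from tightness to compactness of filtered processes comes from Bartl, Beiglb\"ock and Pammer \cite{BBP}. Pammer \cite{Pammer} combines it with a second moment argument and with one-step conditional laws to identify limit points, and we follow that pattern. That a perturbed diagonal development produces a Fourier integral is classical first-order perturbation theory; for related low-dimensional developments in signature theory see \cite{BGW}. The construction of two measures with the same projections along an algebraic cone is taken from work on the Cram\'er--Wold problem \cite{BMR}.

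\section{Preliminaries}

\subsection{Prediction Processes and Extended Weak Convergence}

Fix $d,T\ge1$ and let $\cX=\{x\in(\RR^d)^{T+1}:x_0=0\}$. A series with a general initial value is covered by placing a zero in front of it, which raises $T$ by one. Spaces $\cP(\cdot)$ of probability measures carry the weak topology.

A \emph{filtered process} $\XX=(\Omega,\cF,(\cF_t)_{t=0}^T,X,\PP)$ is a filtered probability space with an adapted process $X$ whose paths lie in $\cX$. It is \emph{natural} if $\cF_t=\sigma(X_0,\dots,X_t)$ for all $t$. We write $P_X$ for the law of $X$. The prediction process is
\[
\hat X=(\hat X_t)_{t=0}^T,\qquad \hat X_t=\PP(X\in\cdot\mid\cF_t).
\]

\begin{definition}
Filtered processes $\XX$ and $\YY$ are \emph{synonymous} if $\hat X$ and $\hat Y$ have the same law on $\cP(\cX)^{T+1}$. We write $\XX^k\EW\XX$, and speak of \emph{extended weak convergence}, if $\hat X^k\to\hat X$ in law.
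\end{definition}

Since $\hat X_T=\delta_X$, extended weak convergence implies $P_{X^k}\to P_X$. If $\XX$ is natural, the law of $\hat X$ is determined by $P_X$.

\subsection{Path Development and Path Characteristic Function (PCF)}

Let $\fu(n)$ be the space of skew-Hermitian $n\times n$ matrices. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. For a finite-dimensional real normed space $V$, let $\cL_n(V)$ be the space of pairs $M=(A,B)$ with $A\in\fu(n)$ and $B:V\to\fu(n)$ real-linear. The matrix $A$ acts on the time channel.

For a continuous piecewise linear path $\gamma:[0,\tau]\to V$ with $\gamma_0=0$, the \emph{development} under $M$ is $\cU_M(\gamma)=U_\tau$, where
\begin{equation}\label{eq:ode}
\dot U_s=U_s(A+B\dot\gamma_s),\qquad U_0=I_n .
\end{equation}
The PCF of a random path of this kind is the map $M\mapsto\EE[\cU_M(\gamma)]$. The following known result is used only for Theorem \ref{thm:general}.

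\begin{theorem}[{\cite[Theorem 3.2]{LLN}, after \cite{CL}}]\label{thm:pcf}
Two random piecewise linear paths $[0,\tau]\to V$ starting at $0$ have the same law if their PCFs agree on $\cL_n(V)$ for every $n$.
\end{theorem}

To develop a time series one first lifts it to a path. A \emph{clock} is a vector of positive durations $h_1,\dots,h_N$. Put $\tau_0=0$ and $\tau_j=h_1+\dots+h_j$. The lifted path $\gamma^x$ starts at $0$ and is affine on $[\tau_{j-1},\tau_j]$, with increment $y_j(x)$. We consider two choices.
\begin{itemize}
\item The \emph{linear lift} has $N=T$ and $y_t(x)=x_t-x_{t-1}$.
\item The \emph{axis lift} has $N=dT$ and $y_{(t-1)d+a}(x)=(x^a_t-x^a_{t-1})e_a$ for $1\le a\le d$.
\end{itemize}
In both cases $x_t$ is the value of $\gamma^x$ at a deterministic time. The lift used in \cite{TNL} is the linear lift with $h_j=1$. We call a clock \emph{irrational} if $h_1,\dots,h_N$ are linearly independent over $\mathbb Q$. Almost every clock is irrational, and $h_j=1+\pi^{-j}$ is an example.

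A lift, including its clock, is fixed from now on. For $M\in\cL_n(\RR^d)$, $x\in\cX$ and $\mu\in\cP(\cX)$ we write
\[
\cU_M(x)=\cU_M(\gamma^x)=\prod_{j=1}^N\exp\big(h_jA+By_j(x)\big),\qquad
\Phi_\mu(M)=\int\cU_M(x)\,\mu(dx).
\]
Products are ordered from left to right. The matrix $\Phi_\mu(M)$ has norm at most one, and it is continuous in each of $\mu$ and $M$.

\section{High Rank Path Development of Fixed Degree}

\subsection{High Rank Path Characteristic Function}

\begin{definition}[after \cite{TNL}]
Let $M\in\cL_n(\RR^d)$ and $\cM=(\cA,\cB)\in\cL_m(\CC^{n\times n})$. For a filtered process $\XX$, put $Z_{-1}=0$ and $Z_t=\Phi_{\hat X_t}(M)=\EE[\cU_M(X)\mid\cF_t]$ for $0\le t\le T$. The \emph{high rank PCF (HRPCF) of degree $(n,m)$} is
\begin{equation}\label{eq:hrpcf}
\Phi^2_\XX(M,\cM)=\EE\Big[\prod_{t=0}^T\exp\big(\cA+\cB(Z_t-Z_{t-1})\big)\Big].
\end{equation}
\end{definition}

Thus $\Phi^2_\XX(M,\cdot)$ is the PCF of the \emph{outer path}, which interpolates $0,Z_0,\dots,Z_T$ linearly at unit time steps. Its first segment is discussed in Remark \ref{rem:base}.

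\begin{definition}\label{def:suff}
An integer $n\ge2$ is a \emph{sufficient degree} if one of the following holds:
\begin{enumerate}
\item[(a)] the lift is linear, the clock is arbitrary, and $n^2-n+1\ge T$;
\item[(b)] the lift is linear, the clock is irrational, and $n\ge d+1$;
\item[(c)] the lift is the axis lift and the clock is irrational.
\end{enumerate}
\end{definition}

Our first result replaces the family of all degrees in \cite[Theorem 3.3]{TNL} by a single pair. All theorems of this section are proved in Appendix \ref{app}.

\begin{theorem}[Characteristicity in fixed degree]\label{thm:char}
Let $n$ be a sufficient degree and let $m\ge2$. A natural process $\XX$ and an arbitrary filtered process $\YY$ are synonymous if and only if their HRPCFs of degree $(n,m)$ coincide.
\end{theorem}

\subsection{The Distance induced by a Single Pair of Degrees}

Let $P_1$ and $P_2$ be probability measures with full support on $\cL_n(\RR^d)$ and $\cL_m(\CC^{n\times n})$. They may be purely atomic. The associated \emph{HRPCFD of degree $(n,m)$} is the pseudometric
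\[
\HR_{n,m}(\XX,\YY)=\Big(\iint\|\Phi^2_\XX(M,\cM)-\Phi^2_\YY(M,\cM)\|_{\HS}^2\,P_1(dM)\,P_2(d\cM)\Big)^{1/2}.
\]
Every statement below holds for every such choice of $P_1$ and $P_2$.

\begin{theorem}[Global metrisation]\label{thm:main}
Let $\XX$ be a natural process, let $(\XX^k)$ be any sequence of filtered processes, and let $n,m\ge2$.
\begin{enumerate}
\item If $n$ is a sufficient degree, then
\[
\XX^k\EW\XX\quad\Longleftrightarrow\quad\HR_{n,m}(\XX^k,\XX)\to0 .
\]
\item Whether or not $n$ is sufficient, $\XX^k\EW\XX$ if and only if $P_{X^k}\to P_X$ weakly and $\HR_{n,m}(\XX^k,\XX)\to0$.
\end{enumerate}
\end{theorem}

In case (c) of Definition \ref{def:suff}, the first statement applies to $\HR_{2,2}$ for all $d$ and $T$. The second statement shows that degree $(2,2)$ detects the filtration for every lift. A larger inner degree is needed only to identify the law.

\begin{remark}[Initial values]\label{rem:base}
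Theorem \ref{thm:pcf} concerns paths starting at $0$, and \eqref{eq:hrpcf} imposes this convention on the outer path, as is done for signatures in \cite{BLO}. The formulas of \cite{TNL} do not display the segment from $0$ to $Z_0$, but some such convention is needed there as well. Without it all deterministic processes would have the same HRPCF, because their martingales $Z$ are constant.

If $\cF_0$ is trivial, this segment only contributes the deterministic left factor $\exp(\cA+\cB\Phi_{P_X}(M))$. For such processes Theorem \ref{thm:main} therefore also holds for the distance formed without the segment, once the PCF distance of \cite{LLN}, that is, the $L^2(P_1)$ distance between $\Phi_{P_X}$ and $\Phi_{P_Y}$, is added to it. Indeed, convergence in this sum makes both bounded factors converge in measure, and the converse follows as in Lemma \ref{lem:cont}.
\end{remark}

\subsection{Optimality of the Degrees}

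\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge2$. In each of the following cases, $\HR_{n,m}$ fails to metrise extended weak convergence, even for natural processes with values in the closed unit ball:
\begin{enumerate}
\item $m=1$ or $n=1$, for any lift;
\item $n^2\le\min\{d,T-1\}$, for the linear lift with any clock and any $m$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $T\ge2$ and use the linear lift with any clock. Let $n_*$ be the least $n$ such that, for every $d$, some $\HR_{n,m}$ metrises extended weak convergence of natural processes. Put $r=\lceil\sqrt T\rceil$. Then $n_*\in\{r,r+1\}$, and $n_*=r$ whenever $T\le r^2-r+1$.
\end{corollary}

Indeed, if $n<r$ then Theorem \ref{thm:lower} applies with $d=n^2$. The upper bounds follow from Theorem \ref{thm:main}, since $(r+1)^2-(r+1)+1>T$. For example, $n_*=4$ when $T=10$. The generative experiments of \cite{TNL} use $T=10$ and degree $(5,13)$, which lies in the range of Theorem \ref{thm:main}. Table \ref{tab} collects the bounds.

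\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Lift & Clock & Sufficient & Necessary\\
\midrule
linear & any & $n^2-n+1\ge T$ & $n^2\ge\min\{T,d+1\}$\\
linear & irrational & $n^2-n+1\ge T$ or $n\ge d+1$ & $n^2\ge\min\{T,d+1\}$\\
axis & irrational & $n\ge2$ & $n\ge2$\\
\bottomrule
\end{tabular}
\caption{Conditions on the inner degree for $T\ge2$. In every row the condition on the outer degree is exactly $m\ge2$.}\label{tab}
\end{table}

\subsection{Arbitrary Filtrations}

Let $(n_j,m_j)_{j\ge1}$ run through all of $\mathbb N^2$. The series considered in \cite{TNL} is
\[
\widetilde{\HR}=\sum_{j\ge1}2^{-j}\min\{1,\HR_{n_j,m_j}\}.
\]

\begin{theorem}\label{thm:general}
Let $d$, $T$ and the lift be arbitrary.
\begin{enumerate}
\item For any filtered processes, $\XX^k\EW\XX$ if and only if $\widetilde{\HR}(\XX^k,\XX)\to0$.
\item For every $n$ there are two filtered processes with values in $[0,1]^d$ which have the same law and are not synonymous, but whose HRPCFs of degree $(n',m)$ coincide for all $n'\le n$ and all $m$.
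\end{enumerate}
\end{theorem}

In particular, the assumption that $\XX$ is natural cannot be dropped from either part of Theorem \ref{thm:main}.

\section{Methodology}

The proof of Theorem \ref{thm:main} extracts three kinds of information from the HRPCF.

\textbf{The law.} Let $\ell$ be a real-linear form on $\CC^{n\times n}$ and let $\cM_\ell=(0,\mi\ell(\cdot)I_m)$. The product in \eqref{eq:hrpcf} then telescopes, and $Z_T=\cU_M(X)$, so
\begin{equation}\label{eq:scalar}
\Phi^2_\XX(M,\cM_\ell)=\EE\big[e^{\mi\ell(\cU_M(X))}\big]\,I_m .
\end{equation}
The HRPCF thus contains the entire distribution of $\cU_M(X)$, whereas the PCF contains only its mean. Linearising in $B$ gives the distributions of certain linear functionals of $X$. A sufficient degree produces enough of them to apply the Cram\'er--Wold theorem (Proposition \ref{prop:cw}).

\textbf{The filtration.} A PCF of degree two determines all one-time marginals (Lemma \ref{lem:marg}). We use this twice. At the outer level it gives the second moments of $Z_t$, and these force $Z_t$ to be a function of the past of the process. At the inner level it transfers this property to the conditional law of the next step (Proposition \ref{prop:filt}).

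\textbf{Tightness.} Let the time channel slowly rotate the first basis vector towards the second, and let the space channel change their relative phase. A very large increment suppresses the rotation for the duration of its segment. Mass escaping to infinity therefore leaves a deficit in the total rotation. This yields tightness from convergence on a dense set of parameters (Proposition \ref{prop:tight}).

\section{Conclusion and Future work}

\textbf{Conclusion:} One HRPCFD with outer degree two metrises extended weak convergence on all natural processes. For the linear lift, the least dimension-free inner degree is $\lceil\sqrt T\rceil$ or the next integer. For the axis lift with an irrational clock it is exactly two.

\textbf{Limitation and Future work:} Corollary \ref{cor:sharp} leaves two possible values when $r^2-r+1<T\le r^2$. Its lower bound uses large $d$, and we do not know whether the inner degree must grow with $T$ when $d$ is fixed and the clock is uniform. Our results are topological and concern the population distance in discrete time. They give no rates, and they do not cover the errors made by sampling finitely many parameters or by estimating conditional expectations.

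\appendix
\section{Examples and Proofs}\label{app}

Let $E_{ab}$ denote the matrix units. For matrices of size at least two we put
\[
\Pi=E_{11},\qquad J=E_{12}-E_{21}.
\]
We will use the identity
\begin{equation}\label{eq:comm}
[S,e^{C}]=\int_0^1e^{sC}[S,C]e^{(1-s)C}\,ds,
\end{equation}
which follows by differentiating $s\mapsto e^{sC}Se^{(1-s)C}$.

\subsection{Examples proving Theorem \ref{thm:lower}}

\paragraph{Outer degree one.} If $m=1$, then $\Phi^2_\XX(M,\cM)=e^{(T+1)\cA}\,\EE[e^{\cB(\cU_M(X))}]$. By dominated convergence, $P_{X^k}\to P_X$ implies $\HR_{n,1}(\XX^k,\XX)\to0$. Now take the standard example (see \cite{BBBE,TNL}): for a fair random sign $\sigma$, consider the natural processes
\[
X^k=(0,\sigma/k,\sigma,\dots,\sigma)\,e_1,\qquad X=(0,0,\sigma,\dots,\sigma)\,e_1 .
\]
Their laws converge. However, $\hat X^k_1$ lies in the closed set of Dirac measures and $\hat X_1$ does not, so extended weak convergence fails.

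\paragraph{Inner degree one.} If $n=1$, then $\cU_M(x)=e^{\tau_NA+Bx_T}$. The deterministic processes $(0,\pm e_1,0,\dots,0)$ are therefore at distance zero.

\paragraph{An orientation that cannot be detected.} Use the linear lift and suppose that $q=n^2\le\min\{d,T-1\}$. Regard $\RR^q$ as a subspace of $\RR^d$. Let $O$ be Haar distributed on $SO(q)$, let $R_0$ be a fixed reflection of $\RR^q$, and set
\[
X_t=\begin{cases}Oe_t,&1\le t\le q,\\ 0,&\text{otherwise,}\end{cases}
\qquad\qquad Y_t=R_0X_t .
\]
Give both processes their natural filtrations. Their laws differ, since $\det(X_1,\dots,X_q)=1$ and $\det(Y_1,\dots,Y_q)=-1$.

Fix $M=(A,B)\in\cL_n(\RR^d)$ and write $By=B_0y+\mi b(y)I_n$, with $B_0y$ traceless and $b$ a real linear form. The traceless matrices in $\fu(n)$ form a real space of dimension $q-1$. Hence $B_0v=0$ for some unit vector $v\in\RR^q$, and the reflection $R=I_q-2vv^\top$ satisfies $B_0R=B_0$ on $\RR^q$. We have
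\[
\cU_M(x)=e^{\mi b(x_T)}\prod_{t=1}^T\exp\big(h_tA+B_0(x_t-x_{t-1})\big)
\]
and $X_T=0$, so $\cU_M(RX)=\cU_M(X)$. The processes $RX$ and $X$ generate the same filtration, so they have the same outer path for this $M$.

On the other hand, $R_0^{-1}R\in SO(q)$, so $RX$ has the law of $Y$. The HRPCF of a natural process depends only on its law. It follows that $\Phi^2_\XX(M,\cM)=\Phi^2_\YY(M,\cM)$ for every $\cM$ of every degree. As $M$ was arbitrary, $\HR_{n,m}(\XX,\YY)=0$. \qed

\subsection{Proof of Theorem \ref{thm:char}}

We begin with the standard perturbation estimate for \eqref{eq:ode}.

\begin{lemma}\label{lem:pert}
Let $U$ solve \eqref{eq:ode}, let $M'=(A',B')\in\cL_n(V)$, and put $L=\int_0^\tau\|A'+B'\dot\gamma_s\|\,ds$. For $\eps>0$ we have $\|\cU_{M+\eps M'}(\gamma)-\cU_M(\gamma)\|\le\eps L$ and
\[
\Big\|\cU_{M+\eps M'}(\gamma)\,\cU_M(\gamma)^{-1}-I_n-\eps\int_0^\tau U_s(A'+B'\dot\gamma_s)U_s^{-1}\,ds\Big\|\le\eps^2L^2 .
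\]
\end{lemma}

\begin{proof}
Let $U^\eps$ be the solution for $M+\eps M'$. The unitary matrices $W_s=U^\eps_sU_s^{-1}$ satisfy
\[
W_s=I_n+\eps\int_0^sW_r\,U_r(A'+B'\dot\gamma_r)U_r^{-1}\,dr .
\]
Hence $\|W_s-I_n\|\le\eps L$, which gives the first bound. Replacing $W_r$ by $I_n$ in the integral gives the second.
\end{proof}

\begin{lemma}[One-time marginals]\label{lem:marg}
Let $\gamma:[0,\tau]\to V$ be a random piecewise linear path with $\gamma_0=0$. For any fixed $n\ge2$, its PCF on $\cL_n(V)$ determines the law of $\gamma_s$ for every $s\in[0,\tau]$.
\end{lemma}

\begin{proof}
Let $\lambda\in\RR$ and $\xi\in V^*$. Apply Lemma \ref{lem:pert} with $M=(\mi\lambda\Pi,\mi\xi(\cdot)\Pi)$ and $M'=(J,0)$. Then $U_s=\operatorname{diag}(e^{\mi\lambda s+\mi\xi(\gamma_s)},1,\dots,1)$ and $L=\tau$. The $(1,2)$ entry of the second estimate reads
\[
\Big|\cU_{M+\eps M'}(\gamma)_{12}-\eps\int_0^\tau e^{\mi\lambda s+\mi\xi(\gamma_s)}\,ds\Big|\le\eps^2\tau^2 .
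\]
The error does not depend on the path. Take expectations, divide by $\eps$ and let $\eps\to0$. This shows that the PCF determines $\int_0^\tau e^{\mi\lambda s}\,\EE[e^{\mi\xi(\gamma_s)}]\,ds$ for all $\lambda$. By uniqueness of Fourier transforms, it determines the continuous function $s\mapsto\EE[e^{\mi\xi(\gamma_s)}]$ on $[0,\tau]$. Since $\xi$ is arbitrary, the claim follows.
\end{proof}

\begin{proposition}[Cram\'er--Wold theorem for developments]\label{prop:cw}
Let $n$ be a sufficient degree and let $\mu,\nu\in\cP(\cX)$. If, for each $M\in\cL_n(\RR^d)$, the random matrix $\cU_M$ has the same law under $\mu$ and $\nu$, then $\mu=\nu$.
\end{proposition}

\begin{proof}
Let $\Lambda\subset\cX^*$ be the set of linear forms that have the same law under $\mu$ and $\nu$. It is closed and stable under multiplication by scalars. By the classical Cram\'er--Wold theorem it suffices to prove $\Lambda=\cX^*$.

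\emph{Step 1: linearisation.} Take $\lambda_1,\dots,\lambda_n\in\RR$ and vectors $\beta_{ab}\in\CC^d$ with $\beta_{ba}=\overline{\beta_{ab}}$. Define $(A,B)\in\cL_n(\RR^d)$ by $A=\mi\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $(By)_{ab}=\mi\,\beta_{ab}\cdot y$, where the dot product is bilinear. By Lemma \ref{lem:pert}, for every $x$,
\[
\lim_{\eps\to0}\eps^{-1}\big(\cU_{(A,\eps B)}(x)\,e^{-\tau_NA}-I_n\big)=\int_0^{\tau_N}e^{sA}(B\dot\gamma^x_s)e^{-sA}\,ds .
\]
For each $\eps$ the matrix on the left has the same law under $\mu$ and $\nu$, and hence so does the limit. Summing its entries and dividing by $\mi$, we find that $\Lambda$ contains the form
\begin{equation}\label{eq:form}
x\mapsto\sum_{j=1}^N\Big(\frac1{h_j}\int_{\tau_{j-1}}^{\tau_j}g(s)\,ds\Big)\cdot y_j(x),
\qquad g(s)=\sum_{a,b=1}^n\beta_{ab}\,e^{\mi(\lambda_a-\lambda_b)s}\in\RR^d .
\end{equation}

\emph{Step 2: case (a).} The differences $2^a-2^b$ with $a\ne b$ are nonzero and pairwise distinct. So the set $F=\{2^a-2^b:1\le a,b\le n\}$ has $n^2-n+1\ge T$ elements. Choose distinct $\omega_1,\dots,\omega_T\in F$ and consider the entire function
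\[
\Delta(z)=\det\Big(\int_{\tau_{j-1}}^{\tau_j}e^{z\omega_ls}\,ds\Big)_{j,l=1}^T .
\]
If $\Delta(1)=0$, a nontrivial real combination of the functions $e^{\omega_ls}$ has integral zero over each of the $T$ intervals, and so has $T$ distinct zeros. By Rolle's theorem and induction, such a combination has at most $T-1$ real zeros. Thus $\Delta(1)\neq0$, and consequently $\Delta(\mi\delta)\ne0$ for some real $\delta\ne0$.

Given $\theta_1,\dots,\theta_T\in\RR^d$, we can therefore find $c_l\in\CC^d$ such that $\sum_lc_le^{\mi\delta\omega_ls}$ has average $\theta_j$ on $[\tau_{j-1},\tau_j]$ for each $j$. Its real part $g$ has the same averages. Since $F=-F$, we can write $g(s)=\sum_{\omega\in F}c'_\omega e^{\mi\delta\omega s}$ with $c'_{-\omega}=\overline{c'_\omega}$. This is of the form \eqref{eq:form}: take $\lambda_a=\delta2^a$, $\beta_{ab}=c'_{2^a-2^b}$ for $a\ne b$, and $\beta_{aa}=c'_0/n$. Hence $\Lambda$ contains every form $\sum_t\theta_t\cdot(x_t-x_{t-1})$, that is, all of $\cX^*$.

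\emph{Step 3: cases (b) and (c).} The average of $\lambda\cos(\lambda s)$ over $[\tau_{j-1},\tau_j]$ is
\[
c_j(\lambda)=h_j^{-1}\big(\sin\lambda\tau_j-\sin\lambda\tau_{j-1}\big).
\]
The numbers $\tau_1,\dots,\tau_N$ are rationally independent. By Kronecker's theorem, the vectors $(\sin\lambda\tau_j)_{j=1}^N$ with $\lambda\in\RR$ are dense in $[-1,1]^N$. The vector $c(\lambda)=(c_j(\lambda))_j$ is the image of $(\sin\lambda\tau_j)_j$ under a fixed invertible linear map. So the closure of $\{c(\lambda):\lambda\in\RR\}$ is a neighbourhood of $0$ in $\RR^N$.

In case (b), take $\lambda_{d+1}=0$ and $\beta_{a,d+1}=\beta_{d+1,a}=\lambda_ae_a/2$ for $a\le d$, with all other $\beta_{ab}$ zero. Then $g(s)=\sum_{a\le d}\lambda_a\cos(\lambda_as)e_a$, and \eqref{eq:form} becomes
\[
\sum_{a=1}^d\sum_{t=1}^Tc_t(\lambda_a)\,(x^a_t-x^a_{t-1}),
\]
where $\lambda_1,\dots,\lambda_d$ vary independently. In case (c), take $\lambda_1=\lambda$, $\lambda_2=0$ and $\beta_{12}=\beta_{21}=\lambda(e_1+\dots+e_d)/2$, with all other $\beta_{ab}$ zero. Then \eqref{eq:form} becomes
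\[
\sum_{a=1}^d\sum_{t=1}^Tc_{(t-1)d+a}(\lambda)\,(x^a_t-x^a_{t-1}).
\]
In both cases the closed set $\Lambda$ contains a neighbourhood of $0$ in $\cX^*$. By scaling, $\Lambda=\cX^*$.
\end{proof}

\begin{proposition}[Recovering the filtration]\label{prop:filt}
Let $n,m\ge2$, let $\XX$ be natural, and let $\YY$ be a filtered process with $P_Y=P_X$. If their HRPCFs of degree $(n,m)$ coincide, then $\XX$ and $\YY$ are synonymous.
\end{proposition}

\begin{proof}
Let $(\cG_t)$ be the filtration of $\YY$. Write $Y_{0:t}=(Y_0,\dots,Y_t)$ and $p_t=\PP(Y\in\cdot\mid Y_{0:t})$. Since $\XX$ is natural and $P_Y=P_X$, the process $(p_t)_t$ has the law of $\hat X$. We show that $\hat Y_t=p_t$ almost surely.

Fix $M$ and $t$. By Lemma \ref{lem:marg}, applied in degree $m$ to the outer paths, $\Phi_{\hat Y_t}(M)$ has the same law as $\Phi_{\hat X_t}(M)$, and hence as $\Phi_{p_t}(M)$. By the tower property, $\Phi_{p_t}(M)=\EE[\Phi_{\hat Y_t}(M)\mid Y_{0:t}]$. Therefore
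\[
\EE\|\Phi_{\hat Y_t}(M)-\Phi_{p_t}(M)\|_{\HS}^2=\EE\|\Phi_{\hat Y_t}(M)\|^2_{\HS}-\EE\|\Phi_{p_t}(M)\|_{\HS}^2=0 .
\]
Let $M$ range over a countable dense set and use continuity in $M$. Outside a single null set, $\Phi_{\hat Y_t}=\Phi_{p_t}$ on all of $\cL_n(\RR^d)$.

For $t<T$ and each $\omega$ outside this null set, apply Lemma \ref{lem:marg} in degree $n$ to the path $\gamma^x$ under the two measures $\hat Y_t(\omega)$ and $p_t(\omega)$. It shows that $x_{t+1}$ has the same law under both. Thus
\[
\PP(Y_{t+1}\in\cdot\mid\cG_t)=K_t(Y_{0:t},\cdot)\quad\text{a.s.},
\]
where $K_t$ is a regular conditional law of $Y_{t+1}$ given $Y_{0:t}$.

Let $f_T=f$ be a bounded Borel function on $\cX$, and define $f_t(x_{0:t})=\int f_{t+1}(x_{0:t},z)K_t(x_{0:t},dz)$. Since $Y$ is adapted, backward induction gives $\EE[f(Y)\mid\cG_t]=f_t(Y_{0:t})$. The right side is a function of $Y_{0:t}$, so it equals $\EE[f(Y)\mid Y_{0:t}]$. Taking $f$ in a countable measure-determining class yields $\hat Y_t=p_t$ almost surely.
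\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
The HRPCF depends only on the law of the prediction process, which gives one direction. Conversely, suppose that the HRPCFs of degree $(n,m)$ coincide. By \eqref{eq:scalar}, $\cU_M(X)$ and $\cU_M(Y)$ have the same law for every $M\in\cL_n(\RR^d)$. Proposition \ref{prop:cw} gives $P_X=P_Y$, and Proposition \ref{prop:filt} completes the proof.
\end{proof}

\subsection{Properties of HRPCFD and Proof of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:cont}
Let $n,m\ge1$.
\begin{enumerate}
\item If $\XX^k\EW\YY$, then $\HR_{n,m}(\XX^k,\YY)\to0$.
\item If in addition $\HR_{n,m}(\XX^k,\XX)\to0$, then the HRPCFs of $\XX$ and $\YY$ of degree $(n,m)$ coincide everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $(M,\cM)$, the product in \eqref{eq:hrpcf} is a continuous unitary-valued function of $\hat X\in\cP(\cX)^{T+1}$. Hence $\Phi^2_{\XX^k}\to\Phi^2_\YY$ pointwise, and dominated convergence gives the first claim. Under the additional assumption, the triangle inequality gives $\HR_{n,m}(\XX,\YY)=0$. Both HRPCFs are continuous in $(M,\cM)$, again by dominated convergence, and $P_1\otimes P_2$ has full support. So they agree everywhere.
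\end{proof}

The next result has no analogue for ordinary characteristic functions. Those of the measures $\delta_{2\pi k!}$ tend to $1$ at every rational point, although the sequence is not tight.

\begin{proposition}[Tightness from a dense set]\label{prop:tight}
Let $n\ge2$, let $\cD\subset\cL_n(\RR^d)$ be dense, and let $\mu_k,\mu\in\cP(\cX)$. If $\Phi_{\mu_k}(M)\to\Phi_\mu(M)$ for every $M\in\cD$, then $(\mu_k)$ is tight.
\end{proposition}

\begin{proof}
\emph{Step 1: two bounds for a single segment.} Consider the seminorm $\chi(W)=\|[\Pi,W]\|$. For unitary $W$ and $W'$ we have $\chi(W)\le2$ and $\chi(WW')\le\chi(W)+\chi(W')$. Also $\chi(J)=1$ and $\chi(e^{aJ})=|\sin a|$ for real $a$.

For $\eps>0$ and $\xi\in\RR^d$, put $B_\xi y=\mi(\xi\cdot y)\Pi$ and $M_{\eps,\xi}=(\eps J,B_\xi)$. Suppose that $M=(A,B)$ satisfies
\begin{equation}\label{eq:near}
\|A-\eps J\|\le\rho,\qquad\|B-B_\xi\|\le\rho .
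\end{equation}
Let $C=hA+By$, where $h>0$ and $y\in\RR^d$. By \eqref{eq:comm},
\begin{equation}\label{eq:slow}
\chi(e^C)\le\chi(C)\le\eps h+2\rho(h+|y|).
\end{equation}
Moreover $C=\mi(\xi\cdot y)\Pi+hA+(B-B_\xi)y$ commutes with $e^C$, so
\begin{equation}\label{eq:fast}
|\xi\cdot y|\,\chi(e^C)\le2h\|A\|+2\rho|y| .
\end{equation}

\emph{Step 2: the escaping segments.} Suppose that $(\mu_k)$ is not tight. The linear map $x\mapsto(y_j(x))_j$ is injective. After passing to a subsequence and relabelling, there is therefore $c>0$ with $\mu_k(\max_j|y_j|\ge k)\ge c$ for all $k$.

Compactify $\RR^d$ by a sphere at infinity $S_\infty$, where $y\to v\in S_\infty$ means that $|y|\to\infty$ and $y/|y|\to v$. Along a further subsequence the laws of $(y_j)_j$ converge on the compact metrisable space $(\RR^d\sqcup S_\infty)^N$. By Skorokhod's representation theorem we can realise them by random vectors $(y^k_j)_j$ that converge almost surely to some $(\eta_j)_j$. With probability at least $c$, some $\eta_j$ lies in $S_\infty$. Hence
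\[
\kappa:=\sum_{j=1}^Nh_j\,\PP(\eta_j\in S_\infty)>0 .
\]
Call $\xi$ \emph{good} if, almost surely, $\xi\cdot\eta_j\ne0$ for all $j$ with $\eta_j\in S_\infty$. By Fubini's theorem, Lebesgue-almost every $\xi$ is good.

\emph{Step 3: the deficit.} Fix $\eps>0$, a good $\xi$, a number $\rho>0$, and $M\in\cD$ satisfying \eqref{eq:near}. Use \eqref{eq:slow} when $\eta_j\in\RR^d$ and \eqref{eq:fast} when $\eta_j\in S_\infty$. Almost surely,
\[
\limsup_k\chi\big(e^{h_jA+By^k_j}\big)\le b_j(\rho):=
\begin{cases}
\min\{2,\ \eps h_j+2\rho(h_j+|\eta_j|)\},&\eta_j\in\RR^d,\\
\min\{2,\ 2\rho/|\xi\cdot\eta_j|\},&\eta_j\in S_\infty .
\end{cases}
\]
Jensen's inequality, subadditivity of $\chi$ on products, and the reverse Fatou lemma give
\[
\chi(\Phi_\mu(M))=\lim_k\chi(\Phi_{\mu_k}(M))\le\sum_{j=1}^N\EE[b_j(\rho)] .
\]
Since $\cD$ is dense, such an $M$ exists for every $\rho>0$. Let $\rho\to0$. By continuity of $\Phi_\mu$ and dominated convergence,
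\[
\chi(\Phi_\mu(M_{\eps,\xi}))\le\eps\sum_{j=1}^Nh_j\,\PP(\eta_j\in\RR^d)=\eps(\tau_N-\kappa).
\]
Now let $\xi\to0$ through good values. As $\Phi_\mu(M_{\eps,0})=e^{\eps\tau_NJ}$, we obtain $|\sin(\eps\tau_N)|\le\eps(\tau_N-\kappa)$ for all $\eps>0$. Dividing by $\eps$ and letting $\eps\to0$ contradicts $\kappa>0$.
\end{proof}

The following is a simple case of the compactness principle of \cite[Theorem 1.7]{BBP}. We include a direct proof.

\begin{lemma}\label{lem:compact}
If the laws $P_{X^k}$ are tight, then a subsequence of $(\XX^k)$ converges in the extended weak sense to some filtered process.
\end{lemma}

\begin{proof}
Given $\eps>0$, choose compact sets $K_i\subset\cX$, $i\ge1$, with $\sup_kP_{X^k}(K_i^c)\le\eps4^{-i}$. By Markov's inequality, $\hat X^k_t$ lies in the compact set $\{p:p(K_i^c)\le2^{-i}\text{ for all }i\}$ with probability at least $1-\eps$. So, along a subsequence, $(X^k,\hat X^k)$ converges in law to some $(Y,p)$. For bounded continuous $f$ and $g$, the identity
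\[
\EE\Big[\Big(f(X^k)-\int f\,d\hat X^k_t\Big)\,g(X^k_{0:t},\hat X^k_{0:t})\Big]=0
\]
passes to the limit. Hence $p$ is the prediction process of $Y$ for the filtration $\cG_t=\sigma(Y_{0:t},p_{0:t})$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $n\ge2$ and $m\ge1$, and let $\XX^k$ and $\XX$ be arbitrary filtered processes with $\HR_{n,m}(\XX^k,\XX)\to0$. Then every subsequence of $(\XX^k)$ has a further subsequence that converges in the extended weak sense.
\end{lemma}

\begin{proof}
Along a further subsequence,
\begin{equation}\label{eq:L2}
\int\|\Phi^2_{\XX^k}(M,\cM)-\Phi^2_\XX(M,\cM)\|^2_{\HS}\,P_2(d\cM)\to0
\end{equation}
for all $M$ in a set $\cD$ of full $P_1$-measure. This set is dense, because $P_1$ has full support.

Fix $M\in\cD$. Since $\|Z_t\|\le1$, Lemma \ref{lem:pert} shows that every filtered process $\YY$ satisfies
\[
\|\Phi^2_\YY(M,\cM)-\Phi^2_\YY(M,\cM')\|\le(T+1)\big(\|\cA-\cA'\|+2\|\cB-\cB'\|\big).
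\]
Suppose that the integrand in \eqref{eq:L2} stayed away from zero at some $\cM$ along a subsequence. By this uniform Lipschitz bound it would do so on a fixed ball, which has positive $P_2$-measure. That contradicts \eqref{eq:L2}, so $\Phi^2_{\XX^k}(M,\cM)\to\Phi^2_\XX(M,\cM)$ for every $\cM$.

By \eqref{eq:scalar} and L\'evy's continuity theorem, $\cU_M(X^k)\to\cU_M(X)$ in law. These matrices are unitary, so their means converge. Thus $\Phi_{P_{X^k}}\to\Phi_{P_X}$ on $\cD$, and Proposition \ref{prop:tight} and Lemma \ref{lem:compact} apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\XX^k\EW\XX$, then $P_{X^k}\to P_X$, and $\HR_{n,m}(\XX^k,\XX)\to0$ by Lemma \ref{lem:cont}.

Conversely, let $\HR_{n,m}(\XX^k,\XX)\to0$. By Lemma \ref{lem:sub}, every subsequence has a further subsequence with an extended weak limit $\YY$. By Lemma \ref{lem:cont}, $\XX$ and $\YY$ have the same HRPCF of degree $(n,m)$. If $n$ is sufficient, they are synonymous by Theorem \ref{thm:char}. If instead $P_{X^k}\to P_X$, then $P_Y=P_X$ and they are synonymous by Proposition \ref{prop:filt}. In either case every subsequence of $(\hat X^k)$ has a further subsequence converging in law to $\hat X$. Hence $\XX^k\EW\XX$.
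\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}[Proof of statement 1]
The series tends to zero exactly when each of its terms does. By Lemmas \ref{lem:cont} and \ref{lem:sub}, it remains to show that processes $\XX$ and $\YY$ whose HRPCFs agree in all degrees are synonymous. We use the direct sum argument of \cite{TNL}.

By Theorem \ref{thm:pcf}, applied to the outer paths, $(\Phi_{\hat X_t}(M))_t$ and $(\Phi_{\hat Y_t}(M))_t$ have the same law for every $M$. Choose a sequence $(M_i)$ that contains a dense subset of each $\cL_n(\RR^d)$. Developments respect direct sums. Taking $M=M_1\oplus\dots\oplus M_k$ for all $k$ therefore shows that $(\Phi_{\hat X_t}(M_i))_{t,i}$ and $(\Phi_{\hat Y_t}(M_i))_{t,i}$ have the same law.

The map $(p_t)_t\mapsto(\Phi_{p_t}(M_i))_{t,i}$ between Polish spaces is continuous, and it is injective by Theorem \ref{thm:pcf}. By the Lusin--Souslin theorem it maps Borel sets to Borel sets. Hence $\hat X$ and $\hat Y$ have the same law.
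\end{proof}

For statement 2 we need an algebraic relation among moments of matrix exponentials. Let $\mathcal W$ be the real vector space of triples $w=(C,D,\ell)$, where $C,D\in\fu(n)$ and $\ell:\CC^{n\times n}\to\RR$ is real-linear. For $a\ge1$ put
\[
\varphi_a(z)=z^a-\frac1{a+1},\qquad\vartheta_a(w)=\int_0^1\varphi_a(z)\,\ell(e^{C+zD})\,dz .
\]

\begin{lemma}\label{lem:alg}
There are $k\ge1$ and a nonzero real polynomial $Q$ such that $Q(\vartheta_1(w),\dots,\vartheta_k(w))=0$ for all $w\in\mathcal W$.
\end{lemma}

\begin{proof}
Let $\KK$ be the field of rational functions on $\mathcal W$ with complex coefficients. We work in the fraction fields of the integral domains of complex-valued real-analytic functions on $\mathcal W$ and on $\RR\times\mathcal W$.

Regard $H=C+zD$ as a matrix over $\KK(z)$. Its characteristic polynomial has nonzero discriminant, as one sees by taking $D=0$ and $C$ with distinct eigenvalues. So $H$, and hence the operator $S\mapsto[S,H]$, is diagonalisable over an algebraic closure of $\KK(z)$. The kernel and range of this operator are then complementary over $\KK(z)$, and we can write
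\[
D=[S,H]+R,\qquad[R,H]=0,
\]
with matrices $S$ and $R$ over $\KK(z)$. By \eqref{eq:comm},
\[
\partial_ze^H=\int_0^1e^{sH}De^{(1-s)H}\,ds=[S,e^H]+Re^H .
\]
Thus the $\KK(z)$-span of the entries of $e^H$ and their complex conjugates is stable under $\partial_z$. It has dimension at most $r=2n^2$ and contains $G=\ell(e^H)$. Therefore $G,\partial_zG,\dots,\partial_z^rG$ are linearly dependent over $\KK(z)$. Clearing denominators, we obtain $LG=0$ for a nonzero operator $L=\sum_{i\le r}c_i(z,w)\partial_z^i$ with polynomial coefficients.

Write the formal adjoint as $L^*=\sum_{i,j}e_{ij}(w)z^j\partial_z^i\neq0$, and let $\sigma=\max\{j-i:e_{ij}\ne0\}$. Then
\[
L^*z^a=b(a)z^{a+\sigma}+\text{lower powers of }z,\qquad b(a)=\sum_ie_{i,i+\sigma}\,a(a-1)\cdots(a-i+1).
\]
Here $b$ is a nonzero polynomial over $\KK$, so $b(a)\ne0$ for all large integers $a$. For such $a$, integrate $\int_0^1z^aLG\,dz=0$ by parts. This expresses $\int_0^1z^{a+\sigma}G\,dz$ as a $\KK$-linear combination of lower moments of $G$ and of the boundary values $\partial_z^iG(0,\cdot)$ and $\partial_z^iG(1,\cdot)$ with $i<r$.

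By induction, all moments of $G$, and hence all $\vartheta_a$, lie in a finite-dimensional $\KK$-vector space. They therefore lie in a finitely generated field extension of $\CC$. If $k$ exceeds its transcendence degree, then $\vartheta_1,\dots,\vartheta_k$ satisfy a nonzero complex polynomial relation. Since the $\vartheta_a$ are real-valued, its real or its imaginary part gives $Q$.
\end{proof}

\begin{proof}[Proof of statement 2]
Take $k$ and $Q$ from Lemma \ref{lem:alg}, and write $\vartheta=(\vartheta_1,\dots,\vartheta_k)$. Let $\psi\ne0$ be a smooth real function with compact support in $\{u\in\RR^k:\sum_a|u_a|<1\}$. Following the idea of \cite{BMR}, put $f=Q(\mi\nabla)Q(-\mi\nabla)\psi$. The polynomial $Q(\theta)Q(-\theta)$ is real and even, so $f$ is real. Its Fourier transform is
\[
\hat f(\theta)=Q(\theta)Q(-\theta)\hat\psi(\theta),
\]
so $f\neq0$. The set $\vartheta(\mathcal W)$ is symmetric and contains $0$, because $\vartheta$ is linear in $\ell$. Both polynomial factors thus vanish on it, and
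\begin{equation}\label{eq:vanish}
\hat f=0\quad\text{and}\quad\nabla\hat f=0\qquad\text{on }\vartheta(\mathcal W).
\end{equation}
In particular $\int f=0$. Rescale $\psi$ so that the positive and negative parts $f^\pm$ of $f$ are probability densities.

Define $\XX^\pm$ as follows. Draw $u$ with density $f^\pm$. Given $u$, draw $\zeta\in[0,1]$ with density $1+\sum_au_a\varphi_a$. This is a probability density, since $|\varphi_a|\le1$ and $\int_0^1\varphi_a=0$. Put $X_t=0$ for $t<T$ and $X_T=\zeta e_1$. Let $\cF_t$ be trivial for $t<T-1$, and let $\cF_{T-1}=\sigma(u)$ and $\cF_T=\sigma(u,\zeta)$. For both signs, $\hat X_{T-1}$ is the same continuous injective function of $u$. The two laws of $u$ differ, so $\XX^+$ and $\XX^-$ are not synonymous.

Fix $M\in\cL_n(\RR^d)$. For either lift, $\cU_M(X)=W_1e^{C+\zeta D}W_2$ with deterministic unitary matrices $W_1,W_2$ and deterministic $C,D\in\fu(n)$. Put
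\[
\Xi=\sum_{a=1}^ku_a\int_0^1\varphi_a(z)e^{C+zD}\,dz .
\]
Then
\[
Z_T=W_1e^{C+\zeta D}W_2,\qquad Z_{T-1}=W_1\Big(\int_0^1e^{C+zD}\,dz+\Xi\Big)W_2,
\]
and $Z_t=\EE[Z_T]$ for $0\le t<T-1$. So the law of the outer path is determined by that of $(\Xi,\zeta)$. For a real-linear form $\ell$, a bounded Borel function $g$ and $w=(C,D,\ell)$,
\[
\EE^\pm\big[e^{\mi\ell(\Xi)}g(\zeta)\big]=\int_0^1g(z)\int_{\RR^k}e^{\mi\vartheta(w)\cdot u}\Big(1+\sum_au_a\varphi_a(z)\Big)f^\pm(u)\,du\,dz .
\]
The difference between the two signs is a linear combination of $\hat f(\vartheta(w))$ and the partial derivatives $\partial_a\hat f(\vartheta(w))$. It vanishes by \eqref{eq:vanish}.

Hence $(\Xi,\zeta)$ has the same law for both signs. It follows that $P_{X^+}=P_{X^-}$ and that $\Phi^2_{\XX^+}(M,\cdot)=\Phi^2_{\XX^-}(M,\cdot)$ in every outer degree. Finally, if $M$ has degree $n'<n$, apply the argument to $M\oplus0\in\cL_n(\RR^d)$. The outer path for $M$ is the upper left block of the outer path for $M\oplus0$, so its law is again the same for both signs.
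\end{proof}

\end{document}
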